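# The Price of Corruption in General Stochastic Bandits: Black-Box Reductions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with adversarial corruptions when the mean rewards come from an arbitrary class. For multi-armed, combinatorial and linear bandits, a total corruption $C$ increases the regret only by an additive term. We show that this fails in general, and we determine the exponents that replace it.

A simple reduction turns any algorithm with regret $A\sqrt T$ into one with regret $\tilde O(A(1+C)^{1/3}\sqrt T)$ for every unknown $C\le\sqrt T$. If $C\le T^{2/7}$ is known, the regret is $\tilde O(A(1+C)^{1/4}\sqrt T)$. The reduction is black-box and efficient, preserves approximation ratios, and does not depend on the size of the class. Both exponents are optimal, even among learners that know the class and have unlimited computation. The main tool simulates $n$ steps of any adaptive algorithm in $\tilde O(n\sqrt C+C^2)$ corrupted rounds, and its overhead $\sqrt C$ is also optimal.

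## 1 Introduction

In a stochastic bandit problem, a player repeatedly picks an action and receives a noisy reward. The mean reward function is unknown but belongs to a known class. The class may be linear, combinatorial, sparse, concave or submodular, and many such classes have efficient algorithms.

Lykouris et al. [2018] introduced an adversary who may alter the rewards by a total amount $C$. Their regret bound for multi-armed bandits was multiplicative in $C$. Gupta et al. [2019] made the dependence additive, and Zimmert and Seldin [2021] removed the number of arms from the additive term. Xu and Li [2021] obtained an additive $O(C)$ term for combinatorial semi-bandits with a simple oracle-based algorithm, and separately treated approximation oracles. Additive bounds were also proved for linear bandits [He et al., 2022; Liu et al., 2024] and for bounded eluder dimension [Ye et al., 2023].

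Each of these results designs a new algorithm for one class. This leaves two basic questions. Can every stochastic bandit algorithm be made robust without looking inside it? Is the price always additive?

The standard generic tool is the subsampling idea of Lykouris et al. An algorithm consulted in a random $1/C$ fraction of the rounds sees almost no corruption. This keeps about $T/C$ samples and leads to regret of order $\sqrt{CT}$. We show that one can do polynomially better for every algorithm, but that an additive price is impossible.

### 1.1 Our Contributions

Formal definitions are in Section 2. The *canonical run* of an algorithm is its run on uncorrupted rewards in $\{-2,2\}$ with the true means. Our first result reproduces this run in a corrupted environment.

**Theorem 1.1.** *Let $n,C\ge1$ be integers, and let $\mathcal B$ be any adaptive algorithm that makes $n$ pulls. Against any adversary with budget $C$, algorithm SIM uses $\tilde O(n\sqrt C+C^2)$ rounds and outputs a transcript within total variation distance $1/5$ of the canonical run of $\mathcal B$.*

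Subsampling needs about $nC$ rounds for this task. The theorem assumes nothing about the goal of $\mathcal B$, so it also covers best-arm identification, testing and zeroth-order optimization.

Our second result concerns regret. The parameter $B$ sets how much regret we accept in the absence of corruption.

**Theorem 1.2.** *Suppose a class has a base algorithm with regret $A\sqrt n$ at every horizon $n\le T$. For any $B\in[1,\sqrt T]$, algorithm ROBUST, which does not know $C$, has expected regret*
$$\tilde O\Big(A\sqrt T\,\big(B+(C/B)^{1/3}\big)\Big)\qquad\text{whenever } B^3C\le\sqrt T .$$
*For every $C$, its expected regret is $\tilde O(A\Psi)$, where*
$$\Psi=B\sqrt T+(C/B)^{1/3}\sqrt T+B^{1/6}C^{1/2}T^{5/12}+C^{3/4}T^{1/4}.$$
*It executes $O(T)$ steps of the base algorithm and $\tilde O(T)$ other operations.*

Taking $B=1$ gives $\tilde O(A(1+C)^{1/3}\sqrt T)$ for all $C\le\sqrt T$ at once. This is the range in which an additive bound would say that corruption is free. With $B=1$, the general bound also improves polynomially on $\sqrt{CT}$ whenever $T^{\Omega(1)}\le C\le T^{1-\Omega(1)}$. If $C\le T^{2/7}$ is known, taking $B=(1+C)^{1/4}$ gives $\tilde O(A(1+C)^{1/4}\sqrt T)$.

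Our third result shows that the whole trade-off in the first display is optimal.

**Theorem 1.3.** *Let $L=\lceil c_1\ln T\rceil$ for a large absolute constant $c_1$. Suppose $B\ge1$, $C\ge 8BL^{12}$ and $BC^2\le T^{3/2}$. There is a finite class with two properties.*

1. *It has a base algorithm with $A=9L^{3/2}$.*
2. *Every learner whose uncorrupted regret on the class is at most $B\sqrt T$ has regret at least $(C/B)^{1/3}\sqrt T/L^4$ on some instance with corruption at most $C$.*

Thus a learner that keeps regret $\tilde O(\sqrt T)$ without corruption must pay $\tilde\Omega(C^{1/3}\sqrt T)$ with it. Taking $B=C^{1/4}$ shows that a learner who knows $C$ still pays $\tilde\Omega(C^{1/4}\sqrt T)$, for $16L^{16}\le C\le T^{2/3}$. In particular, no bound of the form $\tilde O(\sqrt T)+\mathrm{poly}(C)$ holds for all classes with stochastic regret $\tilde O(\sqrt T)$.

**Corollary 1.4.** *If $64L^9\le C\le\sqrt T$, then for some $n=\tilde O(T/\sqrt C)$, no procedure using fewer than $T$ rounds achieves the total variation guarantee of Theorem 1.1.*

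### 1.2 Related Work

The additive bounds cited above are better than Theorem 1.2 on their own classes. They depend on the number of arms, a dimension or a covering number. Chen and Rakhlin [2025] treat general decision making under constrained adversaries, including Huber contamination, with upper bounds that depend on the logarithm of the class size. Our bounds depend only on the regret of the base algorithm.

The closest reduction is that of Wei et al. [2022]. It removes the need to know $C$, but its base algorithm must already be robust when $C$ is known. The reduction of Wei and Luo [2021] needs an optimistic base algorithm and gives regret of order $\sqrt T+C^{1/3}T^{2/3}$. Kang et al. [2023] prove a non-additive lower bound for Lipschitz bandits against a stronger adversary, who sees the current action. Our lower bound uses the original adversary, who does not.

Several ideas below are borrowed.

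- Rewinding after an error comes from interactive coding [Schulman, 1996]. Our draft-and-verify loop resembles speculative decoding [Leviathan et al., 2023].
- Sequential tests go back to Wald [1945]. Random thresholds are used similarly in replicable learning [Impagliazzo et al., 2022].
- The bias caused by selective aborts is familiar from coin flipping [Cleve, 1986].
- The outer algorithm uses subsampling [Lykouris et al., 2018], doubling epochs with an incumbent [Gupta et al., 2019; Xu and Li, 2021], and a reward comparison test [Wei et al., 2022].
- The adversary in the lower bound is a Doob transform. It hides in the noise like the insider of Kyle [1985].

## 2 Preliminary

Let $\mathcal X$ be a countable action set and $\mathcal F$ a class of functions $f:\mathcal X\to[-1,1]$. The notation $\tilde O$ hides polylogarithmic factors. It never hides a dependence on $\mathcal X$ or $\mathcal F$. We set $\operatorname{sgn}0=1$ and assume that $T$ exceeds a constant.

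**Adversarial corruptions.** An unknown $f\in\mathcal F$ is fixed. Round $t$ has three steps.

- The environment draws $r_t:\mathcal X\to[-1,1]$ with mean $f$, i.i.d. over rounds.
- The adversary sees $r_t$ and the whole past, and chooses $\tilde r_t:\mathcal X\to[-1,1]$.
- The player picks $x_t$ using its past observations and fresh randomness, and observes $\tilde r_t(x_t)$.

The corruption in round $t$ is $c_t=\|\tilde r_t-r_t\|_\infty$. The adversary has budget $C$ if $\sum_tc_t\le C$ almost surely. We may assume $C\le 2T$.

**Regret.** Each $f$ has a benchmark $f^\star\le\sup f$, and the regret is $\mathbb E\sum_t(f^\star-f(x_t))$. The choice $f^\star=\sup f$ gives ordinary regret, which is what Theorem 1.3 uses. For nonnegative $f$, the choice $f^\star=\alpha\sup f$ gives $\alpha$-regret. The gap of an action is $\Delta(x)=\max\{0,f^\star-f(x)\}$.

**Base algorithm.** A base algorithm $\mathcal B$ takes a horizon $n\le T$. It must satisfy $\mathbb E\sum_{k\le n}\Delta(x_k)\le A\sqrt n$, with $A\ge1$ known, whenever the rewards are stochastic, lie in $[-2,2]$ and have means in $\mathcal F$. A guarantee for sub-Gaussian noise with variance proxy 4 is enough. The wider range excludes algorithms that rely on vanishing noise. We only run $\mathcal B$, save its state and restore it. A transcript consists of the random seed, the actions and the rewards.

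We use Hoeffding's and Azuma's inequalities and the following two facts.

**Lemma 2.1.** *Let $X_t\in[0,b]$ be adapted, with conditional means $m_t$. With probability at least $1-e^{-u}$, we have $\sum_{i\le t}X_i\le2\sum_{i\le t}m_i+bu$ for all $t$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_{i\le t}(X_i-2m_i)/b)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 2.2** (Auer et al. [2002]; Bubeck and Cesa-Bianchi [2012, Theorem 3.1]). *Run EXP3, tuned for $E$ rounds, on $K$ arms with adaptively chosen rewards in $[-1,1]$. At each fixed time $t\le E$, its expected regret against any fixed arm is $O(\sqrt{EK\log K})$.*

## 3 Algorithms

### 3.1 Algorithm for Simulation

If $U$ is uniform on $[-2,2]$, then $2\operatorname{sgn}(f(x)-U)$ is a canonical reward for $x$. The same is true if $f(x)$ is replaced by the mean of $s$ clean samples. We take $s\approx C$. A sequential test makes this comparison with only $\tilde O(\sqrt s)$ pulls on average, and a clearly wrong comparison can be detected later.

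SIM therefore drafts a block of answers quickly and then verifies them in random order. The difficulty is that the adversary sees the draft. If it could decide whether a draft is discarded, it could keep only the drafts it likes. We prevent this with a rejection probability whose logarithm is Lipschitz.

Let $Q$ be the corruption that SIM is designed for, and let $c_0$ be a large constant. Set
$$L=\lceil c_0\ln(2nQ/\delta)\rceil,\qquad s=2^{\lceil\log_2(QL^4)\rceil},\qquad H=\sqrt{sL},\qquad \Lambda=s\lceil\sqrt s\rceil,$$
$$\phi(w)=\min\{1,\ \exp(-L(w+5H)/H)\}.$$
Thus $\phi(w)=1$ for $w\le-5H$, and $\phi(w)\le e^{-L}$ for $w\ge-4H$.

> **Algorithm 1: SIM$(\mathcal B,n,Q,\delta)$**
>
> Draw the seed of $\mathcal B$. Repeat the following *block* until $n$ answers are committed.
>
> 1. **Draft.** Continue $\mathcal B$ from the committed transcript for $Q$ steps, or until step $n$. Each step is a *node* $v$, with a requested action $x_v$.
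>    - Draw $U_v$ uniformly from $[-2,2]$.
>    - Pull $x_v$ repeatedly, keeping $S=\sum(y-U_v)$ over the observations $y$. Stop when $|S|\ge4H$ or after $s$ pulls.
>    - Set $a_v=\operatorname{sgn}S$ and give $\mathcal B$ the answer $2a_v$.
> 2. **Verify.** Make all nodes of the block active. Run one *phase* for each power of two $k\in[L,s]$, in increasing order.
>    - Put the active nodes in distinct boxes among $\Lambda/k$ boxes.
>    - For $4\Lambda$ rounds, draw a uniformly random box. If it holds a node with fewer than $k$ pulls in this phase, pull that node's action. Otherwise stay idle.
>    - Halt with failure if there are too few boxes, or if an active node gets fewer than $k$ pulls.
>    - Set $W_v=a_v\sum(y-U_v)$ over these $k$ pulls. If $k<s$, deactivate the nodes with $W_v\ge3H$.
> 3. **Commit.** Draw independent uniform $\xi_v\in[0,1]$, and reject each active node with $\xi_v\le\phi(W_v)$. If no node is rejected, commit all answers. Otherwise commit the answers before the first rejected node $v$, commit $-2a_v$ for $v$, and discard the rest.

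### 3.2 Algorithm for Regret Minimization

ROBUST keeps an incumbent action $z$ and plays it by default. In each epoch it simulates $\mathcal B$ at all dyadic horizons. Short horizons give coarse candidates but tolerate more corruption. A counter stops any simulation that does much worse than $z$.

Let $\iota=\lceil4\ln T\rceil$ and $\delta=e^{-\iota}$. The factors $P_1$ and $P_2$ are polylogarithmic in $T$ and are fixed in the analysis.

> **Algorithm 2: ROBUST$(\mathcal B,A,T,B)$**
>
> Start with any $z$. Run the epochs $E=1,2,4,\dots$ until round $T$.
>
> 1. For each power of two $n\le E$, set
> $$\lambda=\min\big\{n^{1/3},\ E/n,\ B\sqrt{E/n},\ (\sqrt T/B)^{1/3}\big\},$$
> $$Q=\lceil\lambda^2\rceil+2\iota,\qquad p=\lambda n/(2E),\qquad\Gamma=P_2(AB\sqrt E+\lambda^4).$$
> Perform $\iota$ *runs* of $4P_1E$ rounds. Each starts a fresh SIM$(\mathcal B,n,Q,\delta)$ and a counter at zero. In each round do one of the following.
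>    - With probability $p$, give the round to SIM, pulling $z$ if SIM is idle. Subtract the observation from the counter.
>    - With probability $p$, pull $z$ and add the observation to the counter.
>    - Otherwise pull $z$.
>
>    Once SIM halts or the counter exceeds $\Gamma$, pull $z$ for the rest of the run. If SIM returned a transcript, a uniformly random one of its $n$ actions becomes a candidate.
> 2. Run EXP3 for $E$ rounds on $z$ and the candidates of this epoch. Replace $z$ by the action played in a uniformly random one of these rounds.

Every drafted node uses at least one round, and replaying committed answers at most doubles the number of steps of $\mathcal B$. This gives the running time in Theorem 1.2.

## 4 Analysis

Proofs omitted here are in the Supplementary Materials.

### 4.1 Proof of Theorem 1.1

We prove a stronger statement, which also controls the cost of the pulls. Theorem 1.1 follows by taking $Q=C$ and $\delta=1/10$, and cutting SIM off at the stated number of rounds.

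**Proposition 4.1.** *Suppose the total corruption $q$ is at most $Q$ almost surely, and let $\bar q=\mathbb Eq$. Fix any $\Delta:\mathcal X\to[0,2]$. SIM can be coupled with a canonical run $(x_k)_{k\le n}$ so that the following hold on an event $F$ with $\Pr(F^c)\le\frac1{10}\sqrt{\bar q/Q}+\delta$.*

1. *SIM returns the transcript of that run within $\tilde O(n\sqrt Q+Q^2)$ rounds.*
2. *The sum of $\Delta$ over its pulls is $\tilde O\big(\sqrt Q\sum_k\Delta(x_k)+Q+Qq\big)$.*

When a node $v$ is created, give it its variable $\xi_v$ and several *stacks* of $s$ independent clean rewards of $x_v$. There is one stack for the draft and one for each phase, so there are at most $L$. A pull reads $r_t(x_t)$ from the appropriate stack, and the rest of $r_t$ is drawn conditionally. This does not change the law of the process, since $x_t$ is independent of $r_t$.

We use the following notation.

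- $g_v=f(x_v)-U_v$ and $\tau_v=\min\{s,H/|g_v|\}$.
- $D_v=\sum(y-U_v)$, summed over the whole draft stack.
- $W_v^0=a_v\sum(y-U_v)$, summed over the whole stack of the last phase.
- The *ideal answer* is $b_v=-a_v$ if $\xi_v\le\phi(W_v^0)$, and $b_v=a_v$ otherwise.
- $c_v$ is the corruption while $v$ is drafted. The node is *attacked* if $c_v\ge H$.
- The node is *typical* if every centered partial sum of each of its stacks lies in $[-H,H]$. This fails with probability at most $2Le^{-L/2}$.

Let $\mathcal G_v$ consist of the history before $v$ is created, the seed, and the stacks and variables $\xi$ of all earlier nodes. Since $U_v$ is uniform,
$$\mathbb E[\tau_v\mid\mathcal G_v]\le\tfrac12\int_0^3\min\{s,H/u\}\,du\le HL.\tag{1}$$

**Lemma 4.2 (drafts).** *Let $v$ be typical. If $a_v\ne\operatorname{sgn}D_v$, then $c_v\ge\min\{|D_v|,H\}$. If $v$ is not attacked, then $a_vsg_v\ge-2H$ and its draft uses at most $7\tau_v$ pulls.*

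A block with total corruption $q'$ is *regular* if three conditions hold:

- all its nodes are typical;
- $\sum_v\tau_v\le2QHL+sL$;
- in each phase that is carried out, each active node gets $k$ pulls, whose corruption totals at most $2q'/\sqrt s+2L$.

**Lemma 4.3 (verification).** *With probability at least $1-\delta/4$, all blocks are regular. A regular block does not fail and lasts at most $5\Lambda L$ rounds. It pulls each unattacked node at most $27\tau_v$ times, and every node it deactivates has $a_vg_v>0$.*

A completed block is *faulty* if its first rejected node differs from its first node with $b_v\ne a_v$, where either may be "none". It is also faulty if it has a rejection but no attacked node.

**Lemma 4.4 (the adversary cannot select drafts).** *The probability that some regular block is faulty is at most $8L\bar q/s+\delta/4$.*

The main step is that biasing an ideal answer by $\beta$ costs the adversary about $s\beta^2$.

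**Lemma 4.5 (cost of bias).**
$$\Big|\Pr(b_v=1\mid\mathcal G_v)-\frac{2+f(x_v)}4\Big|\le\sqrt{\frac{7\,\mathbb E[c_v\mid\mathcal G_v]}s}+3Le^{-L/2}.$$

*Proof.* Condition on $\mathcal G_v$. We have $D_v\ge0$ exactly when $U_v$ is at most the mean of the draft stack. This has probability $(2+f(x_v))/4$.

Let $Z$ be the event that $v$ is typical, $\xi_v>e^{-L}$ and $b_v\ne\operatorname{sgn}D_v$. It suffices to bound $\beta=\Pr(Z)$ by the square root in the statement.

On $Z$ we have $|W_v^0-a_vD_v|\le2H$. If $a_v=\operatorname{sgn}D_v$, then $W_v^0\ge-2H$, so $b_v=a_v$, a contradiction. Hence $b_v=a_v\ne\operatorname{sgn}D_v$. The equality forces $W_v^0>-5H$, so $|D_v|\le7H$. Lemma 4.2 now gives $c_v\ge|D_v|/7$ on $Z$.

Given the draft stack, $D_v$ is uniform on an interval of length $4s$. So $\Pr(|D_v|\le u)\le u/(2s)$, and
$$7\,\mathbb Ec_v\ge\mathbb E[|D_v|\mathbf 1_Z]\ge\int_0^{2s\beta}\Big(\beta-\frac u{2s}\Big)du=s\beta^2.\qquad∎$$

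*Proof of Proposition 4.1.* Call a node *live* if no earlier block is faulty and every earlier node of its own block has $b=a$. Whether $v$ is live is determined by $\mathcal G_v$. The action of a live node is the response of $\mathcal B$ to the answers $2b$ of the preceding live nodes. These answers therefore form a transcript of $\mathcal B$. If it has fewer than $n$ steps, complete it with canonical rewards. Call the result the *ideal transcript*.

For $\pi\in[1/4,3/4]$ we have $\mathrm{KL}(\mathrm{Ber}(\pi+\beta)\,\|\,\mathrm{Ber}(\pi))\le\frac{16}3\beta^2$. By the chain rule, convexity, Lemma 4.5 and $\sum_vc_v\le q$,
$$\mathrm{KL}(\text{ideal}\,\|\,\text{canonical})\le\tfrac{32}3\big(7\bar q/s+9nL^2e^{-L}\big).$$
By Pinsker's inequality, the two transcripts can be coupled to agree except with probability $7\sqrt{\bar q/s}+\delta/4$. By (1) and Lemma 2.1, except with probability $\delta/4$,
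$$\sum_{v\text{ live}}\tau_v\Delta(x_v)\le2HL\sum_{v\text{ live}}\Delta(x_v)+2sL.\tag{2}$$

Let $F$ be the event that the transcripts agree, (2) holds, and all blocks are regular and not faulty. Since $s\ge QL^4$ and $\bar q\le Q$, Lemmas 4.3 and 4.4 give the stated bound on $\Pr(F^c)$.

On $F$, SIM commits exactly the ideal transcript. At most $q/H\le\sqrt Q$ blocks contain an attacked node. Every other block, except possibly the last, commits $Q$ answers. So the number of rounds is at most
$$5\Lambda L\,(n/Q+1+\sqrt Q)=\tilde O(n\sqrt Q+Q^2).$$

Blocks with an attacked node contribute at most $10\Lambda Lq/H=\tilde O(Qq)$ to the sum of $\Delta$. In the other blocks, every node is live and is pulled at most $27\tau_v$ times. Now (2) finishes the proof. ∎

### 4.2 Proof of Theorem 1.2

In every run, $\lambda\ge1$, $p\le1/2$ and $\lambda^3\le n$. The round bound in Proposition 4.1 is therefore $\tilde O(\lambda n)$. Fix $P_1\ge8\iota$ so that it is at most $P_1\lambda n$.

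Define the *load* of a run as $\rho=Cn/(\lambda E)$. The next two lemmas hold conditionally on the history before the run.

**Lemma 4.6 (regret of a run).** *For each fixed $t\le4P_1E$, the expected regret in the first $t$ rounds of a run is at most*
$$4P_1E\,\Delta(z)+\tilde O\big(AB\sqrt T+(C/B)^{1/3}\sqrt T+C\big).$$

**Lemma 4.7 (quality of a candidate).** *For a suitable polylogarithmic $P_2$, the following holds. If $\rho\le1$ and $f(z)\le f^\star$, then with probability at least $1/2$ the run produces a candidate with gap at most $10A/\sqrt n$.*

*Proof of Theorem 1.2.* By the definition of $\lambda$, we have $\rho\le1$ whenever $n\le n^*$, where
$$n^*=\min\Big\{E,\ \Big(\frac EC\Big)^{3/2},\ \frac E{\sqrt C},\ E\Big(\frac BC\Big)^{2/3},\ \frac EC\Big(\frac{\sqrt T}B\Big)^{1/3}\Big\}.$$
Since $E\le T$ and $C^{1/4}\le\max\{B,(C/B)^{1/3}\}$, we have $E/\sqrt{n^*}=O(\Psi)$. Also $C=O(\Psi)$.

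Let $z^*$ be the best action given to EXP3 in epoch $E$. We claim that $\Delta(z^*)=O(A/\sqrt{n^*})$ with probability at least $1-2^{-\iota}$. This is immediate if $f(z)>f^\star$ or $n^*<1$. Otherwise apply Lemma 4.7 to the $\iota$ runs with $n\in(n^*/2,n^*]$.

By Lemma 2.2, EXP3 loses $\tilde O(\sqrt E)$ against $z^*$ on the corrupted rewards. It therefore loses at most $\tilde O(\sqrt E)+2C$ on the true means. The new incumbent $z'$ satisfies $\Delta(z')\le\Delta(z^*)+f(z^*)-f(z')$, so
$$\mathbb E\,\Delta(z')=\tilde O(A\Psi/E).$$

The next epoch has $\tilde O(1)$ runs and $\tilde O(E)$ rounds. By Lemma 4.6, and by Lemma 2.2 applied against $z'$, its expected regret is $\tilde O(A\Psi)$. This remains true if it is cut off at round $T$. The first epoch has $\tilde O(1)$ rounds, and there are $O(\log T)$ epochs. This proves the general bound.

If $B^3C\le\sqrt T$, the third term of $\Psi$ is at most the second. The fourth is then at most $C^{1/4}\sqrt T$, which is at most the sum of the first two. ∎

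**Semi-bandit feedback.** Suppose an action reveals $d$ coordinates in $[-1,1]$, and its reward is their average. Treat one step of $\mathcal B$ as $d$ nodes, one per coordinate. Proposition 4.1 still applies, because it allows any function $\Delta$. The counter and EXP3 use the observed average. So Theorem 1.2 holds for semi-bandit base algorithms, with $A$ replaced by $2A\sqrt d$.

### 4.3 Proof of Theorem 1.3

The learner must walk down a tree by following a faint signal. To do so, it must also follow the noise. The adversary replaces a small part of the noise by equally plausible noise that leads to dead ends.

Notation is local to this subsection. Let $\lambda\ge1$ be an integer, and let $n\le T$ be a positive multiple of $\lambda^2L^{10}$. Set
$$g=\frac L{\sqrt n},\qquad s=\lambda^2L^3,\qquad h=\lambda^2L^9,\qquad\kappa=\frac1{10\lambda L^2},\qquad p=\frac{hL}n\le1.$$
The dyadic intervals of rounds have $m=\lceil\log_2T\rceil+1\le L/100$ scales, and there are at most $4T$ of them.

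**The class.** The actions are a safe arm and the nodes of a complete binary tree of depth $n$. The two edges below each internal node are labelled $\pm1$. Given signs $\theta_v$ and a set $G$ of leaves, define the means $f_{\theta,G}$ by

| Action | internal node $v$ | safe arm | leaf in $G$ | other leaf |
|---|---|---|---|---|
| Mean | $g\theta_v$ | $2g$ | $4g$ | $0$ |

Let $P_\theta$ be the law of the leaf reached by a walk that takes edge $b$ at $v$ with probability $(2+bg\theta_v)/4$. The class consists of all $f_{\theta,G}$ with $G=\emptyset$ or $P_\theta(G)\ge1/2$.

**Lemma 4.8.** *This class has a base algorithm with $A=9L^{3/2}$.*

For the lower bound, take $r_t(x)=\operatorname{sgn}(f(x)-V_t)$ with $V_t$ uniform on $[-1,1]$. The adversary may use $V_t$, since it can sample it conditionally on $r_t$.

**The good leaves.** Draw independent uniform signs $\theta_v$ and $\sigma_v^J$, for all internal nodes $v$ and dyadic intervals $J$. For a leaf, let $b_v$ be the edge that its path takes at the ancestor $v$. Split its $n$ ancestors into consecutive *segments* of length $h$. Let $G$ be the set of leaves that satisfy both
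$$\sum_vb_v\theta_v\ge gn/4\tag{3}$$
and
$$\sum_{v\in I}b_v\sigma_v^J\le\sqrt{hL}\quad\text{for every segment $I$ and every dyadic $J$}.\tag{4}$$

**Lemma 4.9.** *For all $\theta$ and $\sigma$, we have $P_\theta(G)\ge0.9$.*

**The adversary.** If round $t$ pulls an internal node $v$ and observes $y_t$, write $e_t=y_t-g\theta_v$. The pull is *counted* if it is among the first $s$ pulls of $v$. Define registers $M_v^J$, initially zero. A counted pull of $v$ in a round $t\in J$ adds $\kappa e_t$ to $M_v^J$, provided $|M_v^J|\le1/4$ beforehand. Thus $|M_v^J|\le1/2$ always.

The adversary marks each dyadic interval independently with probability $p$. It gives each node an independent uniform scale $j_v$. In round $t$, for each internal node $v$, let $J$ be the interval of scale $j_v$ that contains $t$. Suppose $J$ is marked and a pull of $v$ would update $M_v^J$. Then the adversary sets
$$\tilde r_t(v)=\operatorname{sgn}(g\theta_v+\eta-V_t),\qquad\text{where }\ \eta=\frac{(1-g^2)\,\kappa\,\sigma_v^J}{1+\sigma_v^JM_v^J}.$$
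It changes nothing else.

Since $|\eta|\le2\kappa$, a round is corrupted only if it lies in a marked interval and $V_t$ is within $2\kappa$ of $\pm g$. Hence
$$\mathbb E\sum_tc_t\le8\kappa pmT\le\frac{\lambda L^9T}{100\,n}.\tag{5}$$

**Lemma 4.10 (the attack is invisible).** *Run any learner on $f_{\theta,\emptyset}$ against this adversary. The pair $(\theta,\text{transcript})$ has its uncorrupted law and is independent of the marks. Given this pair and the marks, for each marked $J$ the signs $(\sigma_v^J)_v$ are independent with means $M_v^J/m$, where the registers take their final values.*

*Proof.* Shifting the mean of a $\pm1$ variable from $\mu=g\theta_v$ to $\mu+\eta$ multiplies the probability of the outcome $y$ by
$$1+\eta\,\frac{y-\mu}{1-g^2}=\frac{1+\sigma_v^J\big(M_v^J+\kappa(y-\mu)\big)}{1+\sigma_v^JM_v^J}.$$
These factors telescope. So the likelihood ratio of a transcript, relative to no corruption, is
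$$\prod_v\ \prod_{J\text{ marked, of scale }j_v}\big(1+\sigma_v^JM_v^J\big).$$
The registers depend only on $\theta$ and the transcript. Averaging the product over $\sigma$ gives $1$, for any marks and scales. This proves the first claim, and shows that the scales remain independent and uniform.

The product factorizes over $v$. A sign $\sigma_v^J$ with $J$ marked has conditional mean $M_v^J$ if $J$ has scale $j_v$, and mean zero otherwise. Averaging over $j_v$ proves the second claim. ∎

**Lemma 4.11 (a successful learner follows the noise).** *Suppose that on each uncorrupted $f_{\theta,\emptyset}$, the learner makes at most $\lambda n/4$ pulls of internal nodes in expectation. Then on the uncorrupted $f_{\theta,\emptyset}$ with uniform $\theta$, the following holds with probability at least $0.7$. For every pulled leaf satisfying (3), there are at least $n/h$ distinct dyadic intervals $J$ such that*
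$$\sum_{v\in I}b_vM_v^J\ge5m\sqrt{hL}\quad\text{for some segment $I$ of that leaf.}$$

**Proposition 4.12.** *Assume the hypothesis of Lemma 4.11, and let $C\ge\lambda L^9T/n$. There are $\theta$, a set $G$ with $P_\theta(G)\ge0.9$, and an adversary with budget $C$ such that, with probability at least $1/2$, the learner pulls no leaf of $G$. This holds on both $f_{\theta,\emptyset}$ and $f_{\theta,G}$.*

*Proof.* Attack $f_{\theta,\emptyset}$ with random $\theta$ and $\sigma$. By Lemma 4.10, the event of Lemma 4.11 still has probability at least $0.7$. Condition on a pair $(\theta,\text{transcript})$ in that event, and fix a pulled leaf satisfying (3).

One of its $n/h$ intervals is marked, except with probability $(1-p)^{n/h}\le e^{-L}$. For that interval and its segment, the sum in (4) has conditional mean at least $5\sqrt{hL}$. By Hoeffding's inequality, (4) is violated except with probability $e^{-L}$. Taking a union bound over the at most $T$ pulled leaves, no pulled leaf is in $G$ with probability at least $0.6$.

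Now make the adversary stop just before it would exceed the budget $C$. By (5), this changes the process with probability at most $0.01$. By averaging, some fixed $\theta$ and $\sigma$ achieve probability at least $1/2$. Finally, the interactions on $f_{\theta,\emptyset}$ and $f_{\theta,G}$ coincide until a leaf of $G$ is pulled. ∎

*Proof of Theorem 1.3.* Let $\gamma=(C/B)^{1/3}/L^4\ge2$ and $\lambda=\lceil B\gamma\rceil$. Then
$$\lambda^2L^{10}\gamma^2\le4(BC^2)^{2/3}L^{-6}\le T.$$
So we can choose a multiple $n$ of $\lambda^2L^{10}$ in $[T/\gamma^2,2T/\gamma^2]$. Lemma 4.8 gives the first property.

On $f_{\theta,\emptyset}$, each pull of an internal node costs at least $g$. The expected number of such pulls is therefore at most $B\sqrt T/g\le B\gamma n/L\le\lambda n/4$. Also $\lambda L^9T/n\le2B\gamma^3L^9\le C$. So Proposition 4.12 applies.

On $f_{\theta,G}$, every action outside $G$ has gap at least $2g$. The expected regret is therefore at least $gT=LT/\sqrt n\ge\gamma\sqrt T$. ∎

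*Proof of Corollary 1.4.* Let $\lambda=\lfloor\sqrt{C/L^9}\rfloor\ge8$, and let $n$ be the least multiple of $\lambda^2L^{10}$ that is at least $4T/\lambda$. Then $n\le4T/\lambda+CL\le T$ and $n=\tilde O(T/\sqrt C)$. The hypotheses of Proposition 4.12 hold for every learner with $T$ rounds.

Let $\mathcal B$ walk down the tree, pulling each node once and following the sign of the reward. Its canonical run ends in a leaf with law $P_\theta$. Given a simulator using fewer than $T$ rounds, pull its final leaf in one more round. By Proposition 4.12, on some corrupted instance this leaf lies in $G$ with probability at most $1/2$, while $P_\theta(G)\ge0.9$. ∎

## 5 Conclusion

Every stochastic bandit algorithm can be made robust to corruption by one efficient reduction, but the price is not additive in general. For classes with $\sqrt T$ regret, the worst-case price is a factor $C^{1/3}$ when the uncorrupted guarantee must be preserved, and $C^{1/4}$ when the learner tunes for a known $C$.

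Our bounds match, up to logarithmic factors, only when $B^3C\le\sqrt T$. The exact rate for larger corruption remains open. The hard class is also a construction that depends on $T$. It would be interesting to find the same behavior in a class that arises in applications.

# Supplementary Materials

## A Missing Proofs for Subsection 4.1

### A.1 Proof of Lemma 4.2

Suppose $a_v\ne\operatorname{sgn}D_v$. If the draft used $s$ pulls, then $|S-D_v|\le c_v$ and the signs of $S$ and $D_v$ differ, so $c_v\ge|D_v|$. If it stopped after $i<s$ pulls, then $a_vS\ge4H$. In that case $c_v<H$ would give $a_vig_v>2H$, hence $a_vsg_v>2H$ and $a_vD_v>H$. This is a contradiction, so $c_v\ge H$.

Now let $v$ be unattacked. The first part gives $a_vD_v\ge-H$, so $a_vsg_v\ge-2H$. After $i$ pulls, $|S|\ge i|g_v|-2H$. So the draft stops within $\min\{s,\lceil6H/|g_v|\rceil\}\le7\tau_v$ pulls. ∎

### A.2 Proof of Lemma 4.3

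Each completed block commits an answer, so there are at most $n$ blocks and $nQ$ nodes. By (1) and Lemma 2.1, the bound on $\sum_v\tau_v$ fails in a given block with probability at most $e^{-L}$.

In a phase of size $k$, a given box is drawn with probability $k/\Lambda\le1/\sqrt s$ in each round, independently of that round's corruption. The number of draws is binomial with mean $4k$, so it is below $k$ with probability at most $e^{-k}\le e^{-L}$. By Lemma 2.1, the corruption bound fails with probability at most $e^{-L}$. Including typicality, the total failure probability is at most $5nQLe^{-L/2}\le\delta/4$.

Fix a regular block. Since $q'\le s/L^4$ and $H\ge L^{5/2}$,
$$\varepsilon:=\frac LH\Big(\frac{2q'}{\sqrt s}+2L\Big)\le1.\tag{6}$$
In particular, $|W_v-a_vkg_v|\le2H$ in a phase of size $k$. So a deactivated node has $a_vg_v>0$.

We claim that an unattacked node active in a phase of size $k$ has $k\le10\tau_v$. There are three cases.

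- In the first phase, $k\le2L\le H/3\le\tau_v$.
- If $a_vg_v\le0$, Lemma 4.2 gives $\tau_v\ge s/2$.
- Otherwise the node survived the phase of size $k/2$, so $(k/2)|g_v|<5H$. Also $k\le s$.

There are at most $Q/H$ attacked nodes. So $k$ times the number of active nodes is at most
$$10\sum_v\tau_v+\frac{sQ}H\le20QHL+10sL+\frac{sQ}H\le\Lambda.$$
By induction over the phases, there are always enough boxes, and the block does not fail. The same quantity bounds the length of the draft, so the block lasts at most $\Lambda+4\Lambda L$ rounds. An unattacked node is pulled at most $7\tau_v$ times in the draft and at most $20\tau_v$ times in all phases together. ∎

### A.3 Proof of Lemma 4.4

Condition on the history up to the commit step of a block, and on all its stacks. Its variables $\xi_v$ are still independent and uniform. Suppose the block is regular.

If it has no attacked node, then $W_v^0\ge-3H$ for all nodes, and $W_v\ge-4H$ for all nodes active in the last phase. A fault then requires some $\xi_v\le e^{-L}$, which has probability at most $Qe^{-L}$.

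Otherwise, let $\phi_v^0=\phi(W_v^0)$, and let $\phi_v$ be the actual rejection probability. For a deactivated node, $\phi_v=0$ and $W_v^0\ge-H$, so $\phi_v^0\le e^{-L}$. For an active node, $|W_v-W_v^0|\le\varepsilon H/L$, with $\varepsilon$ as in (6). Since $\ln\phi$ is $(L/H)$-Lipschitz, in both cases
$$|\phi_v-\phi_v^0|\le2\varepsilon\phi_v^0+e^{-L}.$$
A fault requires a node at which the actual and ideal decisions differ, with no ideal rejection before it. Its probability is at most
$$\sum_v|\phi_v-\phi_v^0|\prod_{u<v}(1-\phi_u^0)\le2\varepsilon+Qe^{-L}.$$

At most $q/H$ blocks have an attacked node. Over these blocks,
$$\sum2\varepsilon\le\frac{4\sqrt L\,q}s+\frac{4L^2q}{H^2}\le\frac{8Lq}s.$$
Take expectations and use $nQe^{-L}\le\delta/4$. ∎

## B Missing Proofs for Subsection 4.2

Both proofs use two observations about a run.

First, let $Y_t=\sum_{i\le t}(f(z)-f(x_i))$. While the counter is running, its uncorrupted version minus $Y_t$ is a martingale with bounded increments. By Azuma's inequality and Lemma 2.1, except with probability $O(\delta)$,
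$$|\text{counter}_t-Y_t|\le\tilde O(\sqrt E)+4pC\quad\text{for all }t.\tag{7}$$

Second, the coin that gives a round to SIM is independent of $r_t$ and $\tilde r_t$. So SIM faces an environment of the kind defined in Section 2, with expected corruption $\bar q\le pC=\rho\lambda^2/2$. If $\rho\le1$, Lemma 2.1 shows that this corruption exceeds $Q$ with probability at most $\delta$. We stop the adversary before that happens, which changes the process with probability at most $\delta$. If the run cuts SIM off, we let SIM finish on imaginary clean rounds. Proposition 4.1 then applies. Since $\lambda^2\le\lambda\sqrt n\le B\sqrt E$, on its event $F$ the sum of the gaps of the pulls of SIM is
$$\tilde O\Big(\lambda\sum_k\Delta(x_k)+B\sqrt E+\lambda^2q\Big).\tag{8}$$

### B.1 Proof of Lemma 4.6

Events of probability $O(\delta)$ contribute $\tilde O(1)$, so we ignore them. By (7) and the stopping rule, the regret in the first $t$ rounds is at most
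$$4P_1E\,\Delta(z)+\tilde O\big(AB\sqrt E+\lambda^4+C\big).\tag{9}$$

If $\rho\le1$, we use (9) only outside $F$, which has probability at most $\sqrt\rho+\delta$. On $F$, the regret is at most $4P_1E\,\Delta(z)$ plus (8). The expectation of (8) is $\tilde O(AB\sqrt E+\lambda^4\rho)$. So for every $\rho$, the expected regret is at most
$$4P_1E\,\Delta(z)+\tilde O\big(AB\sqrt E+\lambda^4\min\{1,\sqrt\rho\}+C\big).$$

Finally, $n/E\le B^2/\lambda^2$ gives $\rho\le CB^2/\lambda^3$. Together with $\lambda^3\le\sqrt T/B$, this yields
$$\lambda^4\min\{1,\sqrt\rho\}\le\lambda^4\rho^{1/3}\le\lambda^3(CB^2)^{1/3}\le(C/B)^{1/3}\sqrt T.\qquad∎$$

### B.2 Proof of Lemma 4.7

The number of rounds offered to SIM is binomial with mean $2P_1\lambda n$. It is at least $P_1\lambda n$ except with probability $\delta$. The event $F$ fails with probability at most $0.1+\delta$. By Markov's inequality, each of the following fails with probability at most $0.1$:

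- the canonical run has $\sum_k\Delta(x_k)\le10A\sqrt n$;
- a uniformly random one of its actions has gap at most $10A/\sqrt n$.

So with probability at least $1/2$, all these events and (7) hold. Since $f(z)\le f^\star$, each $Y_t$ is then at most (8), which is $\tilde O(AB\sqrt E+\lambda^4)$. Also $4pC\le2\lambda^2$. By (7), the counter stays below $\Gamma$ if the polylogarithmic factor $P_2$ is large enough. Hence SIM finishes within the run and yields the stated candidate. ∎

## C Missing Proofs for Subsection 4.3

### C.1 Proof of Lemma 4.8

Make $L$ walks from the root. At each node, pull once, observe $y\in[-2,2]$, and take edge $+1$ with probability $(2+y)/4$. The resulting leaves are independent with law $P_\theta$. Pull each of them $n$ times. Then commit to one whose empirical mean exceeds $2g$, or to the safe arm if there is none.

This choice is optimal except with probability $2^{-L}+2Le^{-L^2/2}$. All gaps are at most $5g$. So the regret at horizon $t\le T$ is at most
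$$5g\min\{t,2nL\}+1\le5g\sqrt{2nLt}+1\le9L^{3/2}\sqrt t.\qquad∎$$

### C.2 Proof of Lemma 4.9

Under $P_\theta$, the variables $b_v\theta_v$ along the path are independent with mean $g/2$. So (3) fails with probability at most $e^{-L^2/32}$.

Each $b_v\sigma_v^J$ has conditional mean at most $g/2$. Since $hL\le n$, we have $hg/2\le\sqrt{hL}/2$. By Azuma's inequality, (4) fails for a given segment index and interval with probability at most $e^{-L/8}$. There are at most $4T^2$ such pairs, and $c_1$ is large. ∎

### C.3 Proof of Lemma 4.11

Let $N=\lambda n$, $r=n/h$ and $g'=\operatorname{artanh}g\le2g$. For an internal node $v$, let $k_v$ be its number of pulls and $S_v$ the sum of its observations. Let $\Sigma_v$ be the sum of $e_t$ over its counted pulls. We use four events.

**(a)** There are at most $N$ pulls of internal nodes. This fails with probability at most $1/4$.

**(b)** For every internal node and every $k$, the sum of $e_t$ over its first $k$ pulls is at most $\sqrt{kL}$ in absolute value. Index the pulled nodes by the round of their first pull. A union bound shows that this fails with probability at most $2T^2e^{-L/2}$.

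**(c)** Every pulled leaf satisfies
$$\sum_vb_v\theta_v\le\sum_vb_v\tanh(g'S_v)+\sqrt{nL}.$$
Given the transcript, the $\theta_v$ are independent with means $\tanh(g'S_v)$. So this fails with probability at most $Te^{-L/2}$.

**(d)** For every $(t_1,\dots,t_r)\in[T]^r$, we have $\sum_tw_te_t\le\sqrt{NrL}$, with the following weights. Suppose round $t$ is a counted pull, is among the first $N$ pulls of internal nodes, and $x_t$ has depth in $[(i-1)h,ih)$. If $t>t_i$ and $x_{t_i}$ is a proper descendant of $x_t$, let $w_t$ be the label of the edge from $x_t$ toward $x_{t_i}$. In all other cases let $w_t=0$. The weight $w_t$ is determined before $e_t$ is drawn, and $\sum_tw_t^2\le N$. So this fails with probability at most $T^re^{-rL/2}$.

All four events hold with probability at least $0.7$. Assume they do, and fix a pulled leaf that satisfies (3).

**Step 1: the path is correlated with the noise.** We claim that for every $v$,
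$$|\tanh(g'S_v)-g'\Sigma_v|=O\big(gk_v\sqrt{L/s}\big).$$
By (b), $|S_v|\le\sqrt{k_vL}+gk_v$.

If $k_v>s$, use $|\tanh u|\le\min\{1,|u|\}$ and $\min\{1,g^2k_v\}\le g\sqrt{k_v}$. Both terms on the left are then $O(g\sqrt{k_vL})$, and $\sqrt{k_v}\le k_v/\sqrt s$.

If $k_v\le s$, then $S_v=\Sigma_v+g\theta_vk_v$. Since $g^2sL\le1$, we have $|S_v|\le2\sqrt{k_vL}$. The inequality $|\tanh u-u|\le u^2$ bounds the left side by $O(g^2k_vL)$, and $gL\le\sqrt{L/s}$. This proves the claim.

By (a), these errors sum to $O(gN\sqrt{L/s})=O(gn/L)$. Also $\sqrt{nL}=gn/\sqrt L$. So (3) and (c) give $g'\sum_vb_v\Sigma_v\ge gn/5$, and therefore
$$\sum_vb_v\Sigma_v\ge n/10.$$

**Step 2: different segments gain this correlation at different times.** Let $t_0=1$. Let $t_i$ be the first round that pulls a node in the subtree rooted at the depth-$ih$ node of the path. These times are nondecreasing. A node of segment $i$ is never pulled before round $t_{i-1}$ or in round $t_i$.

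By (d), the counted pulls of segment $i$ after round $t_i$, summed over $i$, contribute at most $\sqrt{NrL}\le n/20$. Let $X_i$ be the sum of $b_{x_t}e_t$ over the counted pulls of segment $i$ during $[t_{i-1},t_i)$. Then $\sum_iX_i\ge n/20$.

**Step 3: there are many intervals.** Scan $[t_{i-1},t_i)$ from left to right, and cut off a piece whenever its contribution to $X_i$ reaches $h/100$. Each term is at most $2$ in absolute value. So each piece contributes at most $h/50$, and the remainder contributes less than $h/100$. The total number of pieces is therefore at least
$$\frac{n/20-n/100}{h/50}\ge\frac nh.$$

The pieces are disjoint in time, and each is a disjoint union of at most $2m$ dyadic intervals. So each piece contains a dyadic interval $J$ that contributes at least $h/(200m)$, and these intervals are distinct.

By (b), no register ever exceeds $2\kappa\sqrt{sL}=1/5$ in absolute value, so no update is skipped. For the segment $I$ of the piece, this gives
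$$\sum_{v\in I}b_vM_v^J\ge\frac{\kappa h}{200\,m}\ge5m\lambda L^5=5m\sqrt{hL},$$
where we used $m\le L/100$. ∎
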